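\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\Tree}{Tree}
\DeclareMathOperator{\lev}{lev}

\begin{document}

\title{A Universal Intermediate Gradient Method with Optimal Dependence on the Prox-Mapping Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study composite convex minimization with a H\"older-type first-order oracle of error $\delta_u$ and a prox-mapping of error $\delta_p$, neither of which the method can reduce. The guarantee of Kamzolov, Dvurechensky and Gasnikov for this setting never falls below $(M\delta_u^{\nu})^{1/(1+\nu)}\sqrt{\delta_p}$, where $\nu$ and $M$ are the H\"older exponent and constant. We remove this floor under the same assumptions. Our universal method reaches accuracy $O(\eps+\delta_u)$ for every $\eps>0$ and every $\delta_p$, with any norm and any prox-function. It arranges prox-mappings in a binary tree, so that their errors are averaged while the gains from strong convexity add up. After $N$ calls the former floor is divided by a factor of order $\sqrt{\log N}$. We prove a matching lower bound for randomized methods. Together the two bounds give the dimension-free minimax error of this model up to an absolute constant, jointly in all parameters.
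\end{abstract}

\section{Introduction}

This paper concerns first-order methods for convex problems in which both basic operations, the evaluation of a subgradient and the prox-mapping, have a fixed limited precision. We ask what accuracy can be reached with such operations, and how fast.

Two ideas underlie the known answers. Nesterov's universal methods \cite{Nes} attain the optimal rate on every H\"older class without knowing the class. Devolder, Glineur and Nesterov showed that acceleration amplifies the error of the first-order oracle \cite{DGN14}, and they designed intermediate methods that limit this effect \cite{DGN13}. Kamzolov, Dvurechensky and Gasnikov \cite{KDG} combined the two ideas in the Universal Intermediate Gradient Method (UIGM), which also allows an inexact prox-mapping. Later work has refined the treatment of the first-order oracle, with relative errors \cite{Kor}, adaptive stochastic methods \cite{RJS} and optimized constants \cite{ZG}.

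The error of the prox-mapping is usually charged at every iteration \cite{SLB,Sto,KDG}, and it is kept under control by prescribing decreasing or relative tolerances \cite{SLB,BTB}. If the tolerance $\delta_p$ is fixed, the bound for UIGM stalls. For Lipschitz functions with exact subgradients it stalls at $M\sqrt{\delta_p}$. For smooth functions it stalls at $\sqrt{M\delta_u\delta_p}$, which can be much larger than the oracle error $\delta_u$. A related line of research replaces projections by linear minimization over a bounded set \cite{LZ,OS,MOLES,Zhao}. There, the sliding methods \cite{LZ,OS} use Euclidean geometry, and \cite{MOLES,Zhao} assume that the objective is also defined outside the feasible set. The model of \cite{KDG} provides neither. We know of no earlier result that removes the floor in this model.

Here we remove the floor and find the optimal rate. The main results are the upper bound of Theorem~\ref{th:main} and the lower bound of Theorem~\ref{th:low}. For example, let $\nu=0$, and let $R^2\ge\delta_p$ bound the value of the prox-function at a solution. Then the best error that can be guaranteed with $N$ calls is of order
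\[
\delta_u+\frac{MR}{\sqrt N}+M\sqrt{\frac{\delta_p}{\log(4+N\delta_p/R^2)}}\,.
\]
Formula \eqref{eq:rate} gives the answer for all $\nu\in[0,1]$. Our method needs neither $\nu$, $M$, $R$, $\delta_p$ nor the intermediate parameter $p$ of UIGM. As in \cite{KDG}, the problem is composite, the feasible set may be unbounded, and the objective is queried only at feasible points.

The outer loop of the method follows \cite{Nes,DGN13,KDG}. The new component is a recursive inner step. The geometric fact behind it is classical: a uniformly convex ball contains no deep, well-separated dyadic tree \cite{Jam}. Exponential-cost constructions in a similar spirit appear in online learning with consistency oracles \cite{Ass,KS}.

Sect.~2 describes the model and recalls the bound of \cite{KDG}. Sect.~3 analyzes the method with a tree of fixed depth. Sect.~4 gives a policy for the depth and proves the main upper bound. Sect.~5 proves the lower bound. Sect.~6 shows how a smooth prox-function speeds up the method.

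\section{Problem Statement and Preliminaries}

Let $E$ be a finite-dimensional space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. The problem is
\begin{equation}\label{eq:pr}
F^*=\min_{x\in Q}\,[F(x)=f(x)+h(x)],
\end{equation}
where $Q\subseteq E$ is closed and convex, $f,h:Q\to\mathbb R$ are convex, and $h$ is closed and known. We assume that a solution $x^*$ exists. Throughout, $\nu\in[0,1]$, $M>0$, $\delta_u\ge0$, $\delta_p>0$ and $0^0=1$.

\begin{definition}\label{def:or}
Given $x\in Q$ and a tolerance $\delta_c>0$, the \emph{first-order oracle} returns an affine function $\ell$ such that, for all $y\in Q$,
\begin{equation}\label{eq:or}
0\le f(y)-\ell(y)\le \frac{L(\delta_c)}2\|y-x\|^2+\delta_c+\delta_u,\qquad
L(\delta_c)=\Big[\frac{1-\nu}{1+\nu}\cdot\frac1{2\delta_c}\Big]^{\frac{1-\nu}{1+\nu}}M^{\frac2{1+\nu}}.
\end{equation}
\end{definition}

By the weighted AM--GM inequality, \eqref{eq:or} holds for every $\delta_c>0$ if
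\begin{equation}\label{eq:hol}
0\le f(y)-\ell(y)\le\frac M{1+\nu}\|y-x\|^{1+\nu}+\delta_u,\qquad\forall y\in Q.
\end{equation}

A \emph{proximal setup} consists of the normed space and a continuously differentiable prox-function $d$ that is $1$-strongly convex on $Q$, with $\min_Qd=0$. In particular,
\begin{equation}\label{eq:mid}
d\Big(\frac{x+y}2\Big)\le\frac{d(x)+d(y)}2-\frac18\|x-y\|^2,\qquad\forall x,y\in Q.
\end{equation}

\begin{definition}\label{def:prox}
A \emph{model} is a function $c(x)=\la g,x\ra+b+\beta h(x)$ with $\beta\ge0$. The \emph{inexact prox-mapping} $\Prox(c)$ returns a point $z\in Q$ such that, for some $h'\in\partial h(z)$,
\begin{equation}\label{eq:vi}
\la g+\beta h'+\nabla d(z),x-z\ra\ge-\delta_p,\qquad\forall x\in Q.
\end{equation}
\end{definition}

These are the two operations that UIGM uses. Either may return any admissible answer, and the answer may depend on earlier calls. Our upper bounds need only the following consequence of \eqref{eq:vi} and convexity:
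\begin{equation}\label{eq:val}
(c+d)(z)\le(c+d)(x)+\delta_p,\qquad\forall x\in Q.
\end{equation}

Fix any $R>0$ with $R^2\ge\max\{d(x^*),\delta_p\}$. For an accuracy parameter $\eps>0$, put
\[
s=\frac{2\nu}{1+\nu},\qquad L=M^{\frac2{1+\nu}}\eps^{s-1},\qquad G=(M\delta_u^\nu)^{\frac1{1+\nu}},\qquad\theta=\frac{\delta_p}{R^2}\le1 .
\]
Note that $G=M$ if $\nu=0$. We will use the relations
\begin{equation}\label{eq:L}
L(\tau\eps)\le L\tau^{s-1}\quad(\tau>0),\qquad L\cdot(\delta_u/\eps)^s=G^2/\eps .
\end{equation}

In this notation, \cite[Theorem 4.2]{KDG} bounds the error of UIGM with parameter $p\in[1,2]$ after $N$ iterations by
\[
\mathcal U=\frac{16L}{(N+2)^{s(p-1)}}\Big(\frac{d(x^*)}{N+2}+2\delta_p\Big)+4N^{p-1}\delta_u+\frac\eps2 .
\]
To see what tuning can achieve, let $N\geq1$, $Y=R^2/N+\delta_p$ and $b=(N+2)^{p-1}\le3N$. Then $\mathcal U$ is at least each of $5LYb^{-s}$, $b\delta_u$ and $\eps/2$. Multiplying these three bounds with exponents $(1,s,1-s)$, and again with exponents $(1,0,1-s)$, we find that for all $p$ and $\eps$
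\begin{equation}\label{eq:old}
\mathcal U\ge\max\Big\{\delta_u,\ G\sqrt{R^2/N+\delta_p},\ \frac{M}{2N^\nu}\big(R^2/N+\delta_p\big)^{\frac{1+\nu}2}\Big\}\ge G\sqrt{\delta_p}.
\end{equation}

\section{Universal Tree Gradient Method}

We first describe the inner step. It uses a point $y\in Q$ and numbers $\tau\in(0,1]$ and $\lambda>0$, which stay fixed during the recursion.

\begin{algorithm}[H]
\caption{$\Tree(j,c)$, for an integer $j\ge0$ and a model $c$}
\begin{algorithmic}[1]
\State If $j=0$, return $\Prox(c)$.
\State Compute $z'=\Tree(j-1,c)$.
\State Call the first-order oracle at $y+\tau(z'-y)$ with $\delta_c=\tau\eps$. Let $\ell$ be the answer.
\State Compute $z''=\Tree(j-1,\,c+\lambda(\ell+h))$.
\State Record the node $(j,\ell,z',z'')$ and return $(z'+z'')/2$.
\end{algorithmic}
\end{algorithm}

Write $(j_e,\ell_e,z'_e,z''_e)$ for the nodes recorded by $\Tree(J,c)$, $J\ge1$, including its recursive calls. Put
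\[
\varphi_e=\ell_e+h,\qquad \pi_e=2^{j_e-J}/J .
\]
For each $j\in\{1,\dots,J\}$ there are $2^{J-j}$ nodes with $j_e=j$, so $\sum_e\pi_e=1$. In the next lemma the quadratic term is multiplied by $J$, while $\delta_p$ appears only once. This is the source of the improvement.

\begin{lemma}\label{lem:tree}
Let $\alpha>0$ and $\lambda=2\alpha/J$. The nodes of $\Tree(J,c)$ satisfy
\begin{equation}\label{eq:tree}
\sum_e\pi_e\Big[\alpha\varphi_e(z''_e)+\frac J8\|z''_e-z'_e\|^2\Big]
\le\min_Q\Big(c+d+\alpha\sum_e\pi_e\varphi_e\Big)-\min_Q(c+d)+\delta_p .
\end{equation}
\end{lemma}

\begin{proof}
Fix $x\in Q$ and let $D_e=\frac\lambda2[\varphi_e(x)-\varphi_e(z''_e)]-\frac18\|z''_e-z'_e\|^2$. We claim that, for every model $c$, the output $z$ of $\Tree(j,c)$ satisfies
\begin{equation}\label{eq:ind}
(c+d)(z)\le(c+d)(x)+\delta_p+\sum_e2^{j_e-j}D_e ,
\end{equation}
where the sum runs over the nodes of this call. For $j=0$ this is \eqref{eq:val}. For $j\ge1$, let $\Sigma'$ and $\Sigma''$ be the sums in \eqref{eq:ind} for the two recursive calls, and let $\varphi=\ell+h$ belong to the root. By induction,
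\begin{align*}
(c+d)(z')&\le(c+d)(x)+\delta_p+\Sigma',\\
(c+d)(z'')&\le(c+d)(x)+\delta_p+\Sigma''+\lambda[\varphi(x)-\varphi(z'')].
\end{align*}
Averaging these inequalities and using \eqref{eq:mid} and the convexity of $c$ gives \eqref{eq:ind}.

For $j=J$ we have $2^{j_e-J}=J\pi_e$ and $J\lambda/2=\alpha$. Bound the left side of \eqref{eq:ind} from below by $\min_Q(c+d)$, and minimize the right side over $x$.
\end{proof}

\begin{algorithm}[H]
\caption{Universal Tree Gradient Method (UTGM) of depth $J$}
\begin{algorithmic}[1]
\Require accuracy $\eps>0$, oracle error $\delta_u$, initial guess $L_s>0$, integer $J\ge1$.
\State Set $y_0=\Prox(0)$, $c_0=0$, $A_0=0$, $\rho=\rho_0=\sqrt{J/L_s}$, $\bar\tau=\delta_u/(\delta_u+\eps)$.
\For{$k=1,2,\dots$}
\State Set $y=y_{k-1}$ and
\[
A=(\sqrt{A_{k-1}}+\rho)^2,\quad\alpha=A-A_{k-1},\quad\tau=\max\{\alpha/A,\bar\tau\},\quad\lambda=2\alpha/J .
\]
\State Run $\Tree(J,c_{k-1})$. Set $w_e=y+\tau(z''_e-y)$ and $w=\sum_e\pi_ew_e$.
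\State Call the first-order oracle at $w$ with $\delta_c=\tau\eps$. With its answer $\ell_w$, test whether
\begin{equation}\label{eq:test}
\ell_w(w)\le\sum_e\pi_e\Big[\ell_e(w_e)+\frac{\tau J}{8\alpha}\|z''_e-z'_e\|^2\Big]+\tau\eps+\delta_u .
\end{equation}
\State If the test fails, halve $\rho$ and return to Step 3.
\State Set $\rho_k=\rho$, $A_k=A$, $B=\alpha/\tau$ and
\[
c_k=c_{k-1}+\alpha\sum_e\pi_e\varphi_e,\qquad y_k=\frac BA\,w+\Big(1-\frac BA\Big)y .
\]
\EndFor
\end{algorithmic}
\end{algorithm}

Since $\alpha/A\le\tau\le1$, we have $\alpha\le B\le A$, so all points lie in $Q$. We call one pass through Steps 3--6 a \emph{trial}. A trial makes $2^J$ calls of each of the two operations. Only weighted sums over the nodes are needed, so it stores $O(J)$ vectors.

Below we assume $L_s\le L$. If the initial guess is larger, the results apply with $M$ increased until $L=L_s$, since this preserves \eqref{eq:or}.

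\begin{theorem}\label{th:fixed}
Let $L_s\le L$. For every $k\ge1$, the first $k$ iterations of UTGM take at most $k+\log_2(32kL/L_s)$ trials, and
\begin{equation}\label{eq:fixed}
F(y_k)-F^*\le\frac{64\,(d(x^*)+k\delta_p)}{J}\max\Big\{\frac L{k^{1+s}},\frac{G^2}{\eps k}\Big\}+4\eps+2\delta_u .
\end{equation}
\end{theorem}

\begin{proof}
\underline{The line search.} The answer $\ell_e$ was obtained at distance $\tau\|z''_e-z'_e\|$ from $w_e$. By \eqref{eq:or}, \eqref{eq:L} and convexity,
\[
\ell_w(w)\le f(w)\le\sum_e\pi_ef(w_e)\le\sum_e\pi_e\Big[\ell_e(w_e)+\frac{L\tau^{1+s}}2\|z''_e-z'_e\|^2\Big]+\tau\eps+\delta_u .
\]
Hence every failed trial satisfies
\begin{equation}\label{eq:fail}
J<4L\alpha\tau^s .
\end{equation}
As $\alpha\to0$ when $\rho\to0$, every iteration terminates.

\underline{The error in terms of $A_k$.} Let $\Psi_k^*=\min_Q(c_k+d)$, and consider the accepted trial of iteration $k$. Put $\delta=\tau\eps+\delta_u$. We use $f(w)\le\ell_w(w)+\delta$, the test \eqref{eq:test}, the convexity of $h$, the bound $\varphi_e(y)\le F(y)$, and finally Lemma~\ref{lem:tree}:
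\begin{align*}
F(w)&\le\sum_e\pi_e\Big[\varphi_e(w_e)+\frac{\tau J}{8\alpha}\|z''_e-z'_e\|^2\Big]+2\delta\\
&\le(1-\tau)F(y)+\frac\tau\alpha\sum_e\pi_e\Big[\alpha\varphi_e(z''_e)+\frac J8\|z''_e-z'_e\|^2\Big]+2\delta\\
&\le(1-\tau)F(y)+\frac1B\big(\Psi_k^*-\Psi_{k-1}^*+\delta_p\big)+2\delta .
\end{align*}
Since $\tau\ge\bar\tau$, we have $B\delta=\alpha(\eps+\delta_u/\tau)\le\alpha(2\eps+\delta_u)$. Therefore
\begin{align*}
A_kF(y_k)&\le BF(w)+(A_k-B)F(y)\\
&\le A_{k-1}F(y_{k-1})+\Psi_k^*-\Psi_{k-1}^*+\delta_p+\alpha(4\eps+2\delta_u).
\end{align*}
Sum over the iterations and use $\Psi_0^*=0$ and $\Psi_k^*\le d(x^*)+A_kF^*$. This gives
\begin{equation}\label{eq:Ak}
F(y_k)-F^*\le\frac{d(x^*)+k\delta_p}{A_k}+4\eps+2\delta_u .
\end{equation}

\underline{Lower bound for $A_k$.} The sequence $\rho_i$ is nonincreasing and $\sqrt{A_k}=\rho_1+\dots+\rho_k$. Thus $k\rho_k\le\sqrt{A_k}\le k\rho_0$. If no trial has failed, then $A_k=k^2J/L_s\ge k^{1+s}J/L$, and both assertions hold.

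Otherwise consider the last failed trial. It used $\rho=2\rho_k$, so its parameters satisfy $\sqrt A\le2\sqrt{A_k}$ and $\alpha\le4\rho_k\sqrt A$. Consequently,
\[
\alpha\le8\rho_k\sqrt{A_k}\le\frac{8A_k}k,\qquad
\alpha\Big(\frac\alpha A\Big)^s\le(4\rho_k)^{1+s}\big(2\sqrt{A_k}\big)^{1-s}\le\frac{16A_k}{k^{1+s}} .
\]
Now \eqref{eq:fail}, \eqref{eq:L} and $\bar\tau\le\delta_u/\eps$ give $J<64A_k\max\{Lk^{-1-s},G^2/(\eps k)\}$. Together with \eqref{eq:Ak}, this proves \eqref{eq:fixed}.

\underline{Number of trials.} The same failed trial gives $L_s\rho_0^2=J<4L\alpha\le32Lk\rho_k\rho_0$. So the number of failed trials is $\log_2(\rho_0/\rho_k)\le\log_2(32kL/L_s)$.
\end{proof}

\section{Depth policy}

The best depth depends on unknown parameters, so we interleave the copies of UTGM with depths $J=1,2,\dots$ as follows.

\begin{algorithm}[H]
\caption{UTGM with the depth policy}\label{alg:all}
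\begin{algorithmic}[1]
\Require $\eps$, $\delta_u$, $L_s$.
\For{round $n=1,2,\dots$}
\State For every $J\ge1$ such that $4^J$ divides $n$, make the next trial of the copy of depth $J$. A copy is initialized just before its first trial.
\State At each new iterate $y$, call the first-order oracle with $\delta_c=\eps$. If the answer is $\ell$, give $y$ the score $\ell(y)+h(y)$.
\State Let $\hat y_n$ be an iterate with the smallest score so far, if there is one.
\EndFor
\end{algorithmic}
\end{algorithm}

To state the rate, let $X=N(\delta_u/M)^{1/(1+\nu)}/\sqrt{\delta_p}$ and
\[
\Lambda_1=\log_2(4+N\theta),\qquad\Lambda_2=\max\{1/\nu,\ \log_2X\},\qquad\Lambda=\min\{\Lambda_1,\Lambda_2\}\ge1,
\]
with $1/0=\infty$ and $\log_20=-\infty$. Define
\begin{equation}\label{eq:rate}
\cE(N)=\frac{MR^{1+\nu}}{N^{\frac{1+3\nu}2}}+\frac{GR}{\sqrt N}+\frac1{\sqrt\Lambda}\left(\frac{M\delta_p^{\frac{1+\nu}2}}{N^\nu}+G\sqrt{\delta_p}\right).
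\end{equation}
If $G>0$, then $\Lambda\sim\log_2N$ as $N\to\infty$. If $G=0$, then $\nu>0$. So $\cE(N)\to0$ in all cases.

\begin{theorem}\label{th:main}
The first $n$ rounds of Algorithm~\ref{alg:all} make at most $4n/3$ calls of each operation. If $L_s\le L$ and the integer $N\ge1$ satisfies $2^{10}\cE(N)\le\eps$, then
\[
F(\hat y_n)-F^*\le6\eps+3\delta_u\qquad\text{for all }\ n\ge78N+9\sqrt N\log_2(L/L_s).
\]
\end{theorem}

The algorithm does not use $\nu$ or $M$, so the theorem applies to every admissible pair $(\nu,M)$ at once. In its proof and in Sect.~5 we write, for $\sigma\in[0,\nu]$,
\[
H_\sigma=M^{\frac{1+\sigma}{1+\nu}}\delta_u^{\frac{\nu-\sigma}{1+\nu}},\qquad
S_\sigma=H_\sigma R^{1+\sigma}N^{-\frac{1+3\sigma}2},\qquad
P_\sigma=H_\sigma\delta_p^{\frac{1+\sigma}2}N^{-\sigma}.
\]
Then $H_\nu=M$, $H_0=G$, and
\begin{equation}\label{eq:id}
\cE(N)=S_\nu+S_0+\frac{P_\nu+P_0}{\sqrt\Lambda},\qquad P_\sigma X^\sigma=P_0,\qquad P_\sigma=(N\theta)^{\frac{1+\sigma}2}S_\sigma .
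\end{equation}

\begin{proof}
\underline{Cost.} Including initialization and scoring, a trial of depth $J$ makes at most $2^J+1$ calls of each operation. So $n$ rounds make at most $n\sum_{J\ge1}(2^J+1)4^{-J}=4n/3$ calls.

Put $J=\lceil\Lambda/4\rceil$ and $k=\lceil N2^{-\Lambda/2}\rceil$. Then $4^J\le4\cdot2^{\Lambda/2}\le4\sqrt{4+N}\le9\sqrt N$, and hence $4^Jk\le13N$. By Theorem~\ref{th:fixed} and $\log_2(32k)\le5k$, the copy of depth $J$ produces $y_k$ within
\[
4^J\big(6k+\log_2(L/L_s)\big)\le78N+9\sqrt N\log_2(L/L_s)
\]
rounds.

\underline{Accuracy.} The first term on the right of \eqref{eq:fixed} is at most
\begin{equation}\label{eq:Z}
64\eps\max_{\sigma\in\{0,\nu\}}\Big(\frac{Z_\sigma}\eps\Big)^{\frac2{1+\sigma}},\qquad\text{where}\quad
Z_\sigma=\frac{H_\sigma}{k^\sigma}\Big(\frac{R^2/k+\delta_p}J\Big)^{\frac{1+\sigma}2}.
\end{equation}
We have $1/k\le2^{\Lambda/2}/N\le\sqrt{4+N\theta}/N$.

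If $N\theta\le1$, then $1/k\le3/N$ and $R^2/k+\delta_p\le4R^2/N$. Hence $Z_\sigma\le12S_\sigma$.

If $N\theta>1$, then $1/k\le3\theta$ and $R^2/k+\delta_p\le4\delta_p$. Since $J\ge\max\{1,\Lambda/4\}$, we get $Z_\sigma\le8\cdot2^{\Lambda\sigma}P_\sigma/\sqrt\Lambda$. For $\sigma=\nu>0$, the inequality $\Lambda\le\Lambda_2$ and \eqref{eq:id} give
\[
2^{\Lambda\nu}P_\nu\le\max\{2,X^\nu\}P_\nu=\max\{2P_\nu,P_0\}.
\]

In both cases $Z_0,Z_\nu\le16\cE(N)\le\eps/64$. Thus \eqref{eq:Z} is at most $\eps$, and $F(y_k)-F^*\le5\eps+2\delta_u$. Finally, the score of any iterate $y$ lies in $[F(y)-\eps-\delta_u,F(y)]$. Therefore $F(\hat y_n)\le F(y_k)+\eps+\delta_u$.
\end{proof}

\begin{corollary}\label{cor:up}
There is an absolute constant $C$ with the following property. For every $N\ge104$, Algorithm~\ref{alg:all} with suitable $\eps$ and $L_s$ achieves error at most $C(\cE(N)+\delta_u)$ with at most $N$ calls of each operation.
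\end{corollary}

\begin{proof}
Let $N_1=\lfloor N/104\rfloor$, $\eps=2^{10}\cE(N_1)$ and $L_s=L$, and run $78N_1$ rounds. Since $N\le208N_1$, we have $\Lambda(N)\le\Lambda(N_1)+8\le9\Lambda(N_1)$. Hence $\cE(N_1)=O(\cE(N))$.
\end{proof}

By \eqref{eq:old}, the bound of \cite{KDG} is, for all $p$ and $\eps$, at least a constant times $\delta_u$ plus the expression \eqref{eq:rate} with $\Lambda$ replaced by $1$. So Corollary~\ref{cor:up} is never worse, up to an absolute constant. The table compares the orders of the terms caused by $\delta_p$ as $N\to\infty$.

\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}\hline
Regime & Bound of \cite{KDG}, at best & UTGM\\\hline
$\nu=0$ & $M\sqrt{\delta_p}$ & $M\sqrt{\delta_p/\log N}$\\\hline
$\nu>0$, $\delta_u>0$ & $G\sqrt{\delta_p}$ & $G\sqrt{\delta_p/\log N}$\\\hline
$\nu>0$, $\delta_u=0$ & $M\delta_p^{(1+\nu)/2}N^{-\nu}$ & $\sqrt\nu\,M\delta_p^{(1+\nu)/2}N^{-\nu}$\\\hline
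\end{tabular}
\end{center}

\section{Lower bound}

In this section $h=0$, and $d$ is defined on all of $E$. A \emph{method} knows the proximal setup and the numbers $\nu,M,R,\delta_u,\delta_p$. It learns about $f$ and $Q$ only through the two operations. It may be randomized, and its computation is unrestricted. It makes at most $N$ prox-mapping calls and at most $N'$ first-order calls. Since $f$ is given only on $Q$, the error of a run is $+\infty$ if a first-order query or the output lies outside $Q$.

\begin{theorem}\label{th:low}
There is an absolute constant $c_*>0$ with the following property. For all $\nu\in[0,1]$, $M>0$, $\delta_u\ge0$, $0<\delta_p\le R^2$ and all integers $N,N'\ge1$, there is a proximal setup in which every method has error at least $c_*(\cE(N)+\delta_u)$, with probability at least $1/2$, on some problem that satisfies Definitions~\ref{def:or} and~\ref{def:prox} and has $d\le R^2$ on $Q$.
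\end{theorem}

One family of problems gives all four terms of $\cE(N)$. It combines a shifted maximum \cite{NY}, local smoothing \cite{GN}, the sparsity argument for linear minimization \cite{Lan}, and random hiding of directions \cite{WS}. Related lower bounds for projection-free online learning, where the losses change over time, were proved in \cite{Agg,Sin,Wei}. In particular, \cite{Agg} also uses phases that each require many new oracle replies.

\begin{lemma}\label{lem:hard}
Let $q\in(1,2]$, $q^*=q/(q-1)$ and $0\le\sigma\le\min\{\nu,q-1\}$. Let $K\ge1$ be an integer and let
\[
m=1+\big\lfloor\big((q-1)\theta K/2\big)^{q^*/2}\big\rfloor .
\]
If $N<Km$, the conclusion of Theorem~\ref{th:low} holds with the error bound $\frac1{192}H_\sigma R^{1+\sigma}K^{-\frac{1+3\sigma}2}$.
\end{lemma}

\begin{proof}
Put
\[
T=Km,\qquad a=\frac R{\sqrt K},\qquad r=\sqrt{\frac{(q-1)\delta_p}2},\qquad\omega=\frac a{2K},\qquad\mu=\frac\omega8 .
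\]
The definition of $m$ gives
\begin{equation}\label{eq:m}
(m-1)^{1/q^*}a\le r .
\end{equation}
We will choose first a small $\gamma>0$ and then a large integer $n$. The symbol $o(1)$ denotes quantities that tend to zero with $\gamma$, uniformly in $n$, in the random signs below, and in the queries.

\underline{Step 1: the setup and the set.} Let $E$ consist of pairs $x=(u,w)$, where $u$ has $K$ blocks and $w$ has $T$ blocks, each of length $n$. Put
\[
\|x\|^2=\|u\|_2^2+\|w\|_q^2,\qquad d(x)=\frac12\|u\|_2^2+\frac{\|w\|_q^2}{2(q-1)} .
\]
We use two standard facts (see \cite{BCL}). The function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex for $\|\cdot\|_q$, so $d$ is $1$-strongly convex. The space $\ell_q$ is uniformly smooth, so $\nabla d$ is uniformly continuous on balls, with a modulus independent of $n$.

Let $e_k\in E$ be supported on block $k$ of $u$, with entries $\pm n^{-1/2}$. Let $b_i\in E$ be supported on block $i$ of $w$, with entries $\pm n^{-1/q}$. All signs are independent and uniform. Define
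\[
U_k(x)=\la e_k,x\ra,\qquad W_i(x)=n^{2/q-1}\la b_i,x\ra,\qquad\Pi x=(U(x),W(x))\in\mathbb R^K\times\mathbb R^T .
\]
Then $U_k(e_k)=W_i(b_i)=1$. Give $\mathbb R^K\times\mathbb R^T$ the norm $(\|U\|_2^2+\|W\|_q^2)^{1/2}$. By H\"older's inequality, $\|\Pi x\|\le\|x\|$.

Let $\lev(i)=\lceil i/m\rceil$ and $u_0=v_0=0$. For $1\le i\le T$ let
\[
u_i=a(e_1+\dots+e_{\lev(i)}),\qquad v_i=u_i+rb_i .
\]
Let $Q$ be the convex hull of the closed balls with centers $v_i$ and radii $\gamma_i=(T+1-i)\gamma$, $0\le i\le T$. Then $0\in Q$, and on $Q$ we have $d\le R^2/2+\delta_p/4+o(1)\le R^2$.

\underline{Step 2: the objective.} For $\xi=(U,W)\in\mathbb R^K\times\mathbb R^T$ define
\begin{gather*}
\phi_k(\xi)=\Big(\sum_{(k-1)m<i<km}(W_i-\gamma)_+^q\Big)^{1/q}-U_k-k\omega,\qquad\phi=\max_{1\le k\le K}\phi_k,\\
\chi(\xi)=\frac{\|U\|_2^2}{2\mu}+\frac{\|W\|_q^q}{q\mu^{q-1}},\qquad\psi(\xi)=\min_\eta\{\phi(\xi-\eta)+\chi(\eta)\}.
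\end{gather*}
The functions $\phi_k$, $\phi$ and $\psi$ are convex and $1$-Lipschitz for the norm $\|U\|_2+\|W\|_q$. The minimizer $\eta$ is unique, $\psi$ is differentiable, and $\nabla\psi(\xi)=\nabla\chi(\eta)\in\partial\phi(\xi-\eta)$. The Lipschitz bound on this subgradient gives
\begin{equation}\label{eq:eta}
\|\eta_U\|_2\le\mu,\qquad\|\eta_W\|_q\le\mu,\qquad\text{and hence}\qquad\phi-2\mu\le\psi\le\phi .
\end{equation}

Let $\Delta=\psi(\xi+\zeta)-\psi(\xi)-\la\nabla\psi(\xi),\zeta\ra\ge0$. The Lipschitz bound gives $\Delta\le3\|\zeta\|$. The derivative of $|t|^q/q$ is $(q-1)$-H\"older with constant at most $2$, so also
\[
\Delta\le\chi(\eta+\zeta)-\chi(\eta)-\la\nabla\chi(\eta),\zeta\ra\le\frac{\|\zeta\|^2}{2\mu}+\frac{2\|\zeta\|^q}{\mu^{q-1}} .
\]
Use the first bound for $\|\zeta\|\ge\mu$ and the second for $\|\zeta\|\le\mu$. As $0\le\sigma\le q-1$, we get $\Delta\le3\mu^{-\sigma}\|\zeta\|^{1+\sigma}$. Define
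\[
f(x)=\tfrac16H_\sigma\mu^\sigma\psi(\Pi x).
\]
The exact linearization $\ell$ of $f$ at $x$ satisfies
\[
0\le f(y)-\ell(y)\le\tfrac12H_\sigma\|y-x\|^{1+\sigma}\le\tfrac12\big(M\|y-x\|^{1+\nu}+\delta_u\big),
\]
because $H_\sigma\|y-x\|^{1+\sigma}$ is a weighted geometric mean of the two terms in parentheses. Thus \eqref{eq:hol} holds.

\underline{Step 3: first-order calls.} By \emph{time $t$} we mean the period in which exactly $t$ prox-mapping calls have been answered, so $0\le t\le N<T$. At time $t$, the blocks of $e_k$ with $k>\lev(t+1)$ and of $b_i$ with $i>t$ are \emph{hidden}, and the other blocks are \emph{visible}. A point $x$ is \emph{blind} if $|U_k(x)|,|W_i(x)|\le\gamma^2\|x\|$ for all hidden blocks. A functional $g$ is \emph{blind} if $|\la g,e_k\ra|,|\la g,b_i\ra|\le\gamma^2\|g\|_*$ for all hidden blocks.

Obtain $\phi^t$ from $\phi$ by deleting the pieces $\phi_k$ with $k>\lev(t+1)$ and the summands with $i>t$. Define $\psi^t$ and $f^t$ from $\phi^t$ as in Step 2. Then $f^t\le f$ on $E$. Since $\chi$ is separable, the minimizer $\eta$ in the definition of $\psi^t$ has zero hidden coordinates, and $f^t$ depends only on the visible signs.

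We claim that, for small $\gamma$, every $x\in Q$ that is blind at time $t$ satisfies
\begin{equation}\label{eq:claim}
f(x)=f^t(x),\qquad\nabla f(x)=\nabla f^t(x),\qquad\psi(\Pi x)-\psi(\Pi v_T)\ge a/2 .
\end{equation}
Write $x=\sum_i\lambda_iv_i+o(1)$ with convex weights $\lambda_i$. For $i>t$ we have $r\lambda_i=W_i(x)+o(1)=o(1)$. Let $\xi=\Pi x$, $k=\lev(t+1)$ and $I=\{i:(k-1)m<i\le t\}$. Since $t<km$, we have $|I|\le m-1$. By H\"older's inequality and \eqref{eq:m},
\begin{equation}\label{eq:row}
\phi_k(\xi)\ge r\Big(\sum_{i\in I}\lambda_i^q\Big)^{1/q}-a\sum_{i\in I}\lambda_i-k\omega-o(1)\ge-k\omega-o(1).
\end{equation}

Let $\eta$ be the minimizer for $\psi^t(\xi)$. It obeys the norm bounds in \eqref{eq:eta}. The hidden coordinates of $\xi-\eta$ equal those of $\xi$, so their absolute values are at most $\gamma^2\|x\|\le\gamma$. Hence, at $\xi-\eta$, all deleted summands vanish and all deleted pieces are at most $-(k+1)\omega+\gamma$. On the other hand, \eqref{eq:row} gives $\phi_k(\xi-\eta)\ge-k\omega-2\mu-o(1)$. As $2\mu<\omega$, it follows that $\phi(\xi-\eta)=\phi^t(\xi-\eta)$, and so $\psi(\xi)\le\psi^t(\xi)$. The nonnegative differentiable function $f-f^t$ therefore vanishes at $x$, and so does its gradient.

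Finally, \eqref{eq:eta} and \eqref{eq:row} give $\psi(\xi)\ge-a/2-2\mu-o(1)$, while $\psi(\Pi v_T)\le\phi(\Pi v_T)=-a-\omega$. This proves \eqref{eq:claim}.

\underline{Step 4: prox-mapping calls.} Let $g$ be the linear part of the model in call number $t$, which is made at time $t-1$. Choose a unit vector $\hat g$ with $\la g,\hat g\ra=-\|g\|_*$, and put $\tilde v_i=v_i+\gamma_i\hat g$. Let the convex weights $\lambda_0,\dots,\lambda_t$ minimize
\[
\sum_{i\le t}\lambda_i\la g,\tilde v_i\ra+\frac12\Big\|\sum_{i\le t}\lambda_iu_i\Big\|_2^2 ,
\]
with ties broken by the least Euclidean norm of the weights. Put $z=\sum\lambda_i\tilde v_i$, $\bar z=\sum\lambda_iv_i$ and $\bar u=\sum\lambda_iu_i$. The point $z$ lies in $Q$ and depends only on $g$ and the signs visible at time $t$. We claim that, for small $\gamma$, it satisfies \eqref{eq:vi} whenever $g$ is blind at time $t-1$.

Optimality of the weights gives, for $i\le t$,
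\begin{equation}\label{eq:opt}
\la g,\tilde v_i-z\ra+\la\bar u,u_i-\bar u\ra\ge0 .
\end{equation}
For $i>t$, the vector $v_i-v_t$ involves only blocks hidden at time $t-1$. Hence
\[
\la g,\tilde v_i-\tilde v_t\ra\ge\big(\gamma-(Ka+2r)\gamma^2\big)\|g\|_*\ge0 .
\]
Also $\la\bar u,u_i\ra=\la\bar u,u_t\ra$. So \eqref{eq:opt} holds for all $i\le T$.

Let $\bar w$ be the second component of $\bar z$. The second component of $\nabla d(\bar z)$ has the same signs and support as $\bar w$, so its pairing with each $b_i$ is nonnegative. Its pairing with $\bar w$ is $\|\bar w\|_q^2/(q-1)\le r^2/(q-1)=\delta_p/2$. Thus, for $x$ in the $i$th ball,
\[
\la g+\nabla d(z),x-z\ra\ge\la g,\tilde v_i-z\ra+\la\nabla d(\bar z),v_i-\bar z\ra-o(1)
\overset{\eqref{eq:opt}}{\ge}-\frac{\delta_p}2-o(1)\ge-\delta_p .
\]
The left side is affine in $x$, so the inequality holds on $Q$.

The definition in \cite{KDG} also asks that $z$ lie in the relative interior of $Q$. To ensure this, move $z$ towards $\bar z$ by the distance $\gamma/(1+\|g\|_*)$. The last estimate changes by $o(1)$.

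\underline{Step 5: all queries are blind.} Fix $\gamma$ small enough for Steps 1--4. Consider a simulated run in which first-order calls at time $t$ are answered by linearizing $f^t$, and prox-mapping calls are answered by the rule of Step 4. Everything the method does up to the end of time $t$ is then determined by its random seed and the signs visible at time $t$. It is therefore independent of the signs hidden at time $t$.

Fix $x=(u,w)$ and $g$. Let $w^{(i)}$ and $g^{(i)}$ be their restrictions to the block of $b_i$. Then
\begin{gather*}
\mathbb E\,U_k(x)^2\le\|x\|^2/n,\qquad\mathbb E\,W_i(x)^2=n^{-2/q^*}\|w^{(i)}\|_2^2\le n^{-2/q^*}\|x\|^2,\\
\mathbb E\la g,e_k\ra^2\le\|g\|_*^2/n,\qquad\mathbb E\la g,b_i\ra^2=n^{-2/q}\|g^{(i)}\|_2^2\le\|g\|_*^2/n .
\end{gather*}
Apply Chebyshev's inequality and a union bound over times, queries and blocks. The probability that some query or the output is not blind is at most
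\[
(N+1)(N+N'+1)(K+T)\gamma^{-4}n^{-2/q^*},
\]
which is below $1/2$ for large $n$.

In the true run, the first-order oracle linearizes $f$. The prox-mapping returns the point of Step 4 if it is admissible, and any admissible point otherwise. Suppose that all queries and the output of the simulated run are blind. By Steps 3 and 4, the two runs coincide until a first-order query leaves $Q$. So either the error is infinite or, by \eqref{eq:claim}, it is at least
\[
\frac16H_\sigma\Big(\frac a{16K}\Big)^\sigma\frac a2\ge\frac1{192}H_\sigma R^{1+\sigma}K^{-\frac{1+3\sigma}2}.
\]
This happens with probability at least $1/2$ over the signs and the seed. Hence it happens with probability at least $1/2$ for some fixed choice of the signs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:low}]
It suffices to obtain each of the five terms of $\cE(N)+\delta_u$ separately, up to an absolute constant, and then take the setup that belongs to the largest term.

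\underline{The term $\delta_u$.} Take $E=\mathbb R$, $d(x)=x^2/2$, $Q=[-R,R]$ and $f(x)=\pm\delta_ux/(2R)$. The answer $\ell\equiv-\delta_u/2$ is admissible for both signs. For one of the signs, the error is at least $\delta_u/2$ with probability at least $1/2$.

\underline{The terms $S_\nu$ and $S_0$.} Lemma~\ref{lem:hard} with $q=2$ and $K=N+1$ gives the bound $S_\sigma/768$ for every $\sigma\in[0,\nu]$.

\underline{The terms with $\delta_p$.} If $N\theta\le1$, then $P_\sigma\le S_\sigma$ by \eqref{eq:id}, and we are done. Let $N\theta>1$ and $\sigma\in[0,\nu]$. Put
\[
j=\min\{\Lambda_1,1+1/\sigma\}\ge2,\qquad q=\frac j{j-1},\qquad Y=(N\theta)^{\frac2{j+2}},\qquad K=\Big\lceil\frac{2jY}\theta\Big\rceil\le\frac{3jY}\theta .
\]
Then $q^*=j$, $\sigma\le q-1$ and $m>Y^{j/2}$. Thus $Km>Y^{1+j/2}/\theta=N$, and Lemma~\ref{lem:hard} gives the bound
\[
\frac{H_\sigma R^{1+\sigma}}{192}\Big(\frac\theta{3jY}\Big)^{\frac{1+3\sigma}2}
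=\frac{P_\sigma}{192}\,(3j)^{-\frac{1+3\sigma}2}\,(N\theta)^{\frac{\sigma(j-1)-1}{j+2}} .
\]
The last factor equals $1$ if $j=1+1/\sigma$. It is at least $(N\theta)^{-1/\Lambda_1}\ge1/2$ if $j=\Lambda_1$. Moreover, $j^\sigma\le1+\sigma(j-1)\le2$ and $j\le2\min\{\Lambda_1,1/\sigma\}$. So, up to an absolute constant, we have the lower bound
\begin{equation}\label{eq:P}
\frac{P_\sigma}{\sqrt{\min\{\Lambda_1,1/\sigma\}}}\qquad\text{for every }\sigma\in[0,\nu].
\end{equation}

For $\sigma=\nu$, the quantity \eqref{eq:P} is at least $P_\nu/\sqrt\Lambda$. Now take $\sigma=1/\Lambda_2\in[0,\nu]$. Then $X^\sigma\le2$, so $P_\sigma\ge P_0/2$ by \eqref{eq:id}, and \eqref{eq:P} is at least $P_0/(2\sqrt\Lambda)$.
\end{proof}

\section{Accelerating UTGM for smooth prox-functions}

Theorem~\ref{th:low} concerns the worst proximal setup, and a particular setup can allow more. Let $V(x,y)=d(y)-d(x)-\la\nabla d(x),y-x\ra$, and suppose that $V(x,y)\le\frac\kappa2\|y-x\|^2$ on $Q$ for some $\kappa\ge1$. In the Euclidean setup $\kappa=1$. The prox-mapping can then be refined by steps similar to the inner loop of conditional gradient sliding \cite{LZ,OS}.

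\begin{lemma}\label{lem:ref}
Under this assumption, for every model $c$ and every $m\geq1$, $m$ calls of the prox-mapping give a point of $Q$ that satisfies \eqref{eq:val} with $4\kappa\delta_p/m$ in place of $\delta_p$.
\end{lemma}

\begin{proof}
Let $\Psi=c+d$, $\Psi^*=\min_Q\Psi$ and $x_0=\Prox(c)$. Given $x=x_j$, put $\gamma=2/(j+4\kappa)$, $\beta=\kappa\gamma\le1$ and
\[
v=\Prox\big(\beta^{-1}c+(\beta^{-1}-1)\la\nabla d(x),\cdot\ra\big),\qquad x_{j+1}=x+\gamma(v-x).
\]
By \eqref{eq:val}, $v$ minimizes $\Psi-(1-\beta)V(x,\cdot)$ up to $\beta\delta_p$. Hence $\Psi(v)-(1-\beta)V(x,v)\le\Psi^*+\beta\delta_p$. The function $\Psi-V(x,\cdot)$ is convex, and $V(x,x_{j+1})\le\gamma\beta V(x,v)$. Therefore
\begin{align*}
\Psi(x_{j+1})&\le(1-\gamma)\Psi(x)+\gamma\big[\Psi(v)-(1-\beta)V(x,v)\big]\\
&\le(1-\gamma)\Psi(x)+\gamma\Psi^*+\kappa\gamma^2\delta_p .
\end{align*}
Induction gives $\Psi(x_j)-\Psi^*\le4\kappa\delta_p/(j+4\kappa)$. Take $j=m-1$.
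\end{proof}

\begin{corollary}
Under the same assumption, for every integer $k\geq 1$, the error
\[
O\big(MR^{1+\nu}k^{-\frac{1+3\nu}2}+GRk^{-\frac12}+\delta_u\big)
\]
is achieved with $O(k)$ first-order calls and $O(k+\kappa\theta k^2)$ prox-mapping calls.
\end{corollary}

\begin{proof}
Run $k$ iterations of UTGM with $J=1$, $\eps=MR^{1+\nu}k^{-(1+3\nu)/2}+GRk^{-1/2}$ and $L_s=L$. Replace each prox-mapping by the procedure of Lemma~\ref{lem:ref} with $m=\lceil4\kappa\theta k\rceil$. Theorem~\ref{th:fixed} uses only \eqref{eq:val}, so it holds with $d(x^*)+k\delta_p$ replaced by $2R^2$. The first term of \eqref{eq:fixed} is then at most $128\eps$.
\end{proof}

\section{Conclusion}

In the model of \cite{KDG}, a fixed error of the prox-mapping does not limit the attainable accuracy. Only the error $\delta_u$ of the first-order oracle does. Corollary~\ref{cor:up} and Theorem~\ref{th:low} show that the best guarantee valid for all proximal setups is $\Theta(\cE(N)+\delta_u)$, with absolute constants that we have not tried to optimize. The new term decays slowly, but neither randomization nor additional subgradients can improve it in this generality.

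The lower bound uses high dimension and a norm that depends on $N$. It remains open to describe the optimal rate for an arbitrary fixed prox-function in terms of its geometry.

\end{document}
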